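# Safe Learning and Patience

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is safe if, in every environment, its discounted distribution of payoffs second order stochastically dominates the one obtained by keeping the initial, fully mixed, behavior. We ask when a safe rule can change discounted expected behavior at all. Suppose that payoffs are bounded, that there are at least three actions, and that there are more possible payoffs than actions. If $B_n$ is the weight on the periods after $n$, such a rule exists if and only if $\sum_n n^{-3/2}\sqrt{\log(1/B_n)}<\infty$. Every finite horizon and every exponential discount factor fails this test, and summable hyperbolic discounting passes it. When the test is passed, a single safe rule gives a strict improvement in every environment in which no nonconstant concave utility function is indifferent among all actions. In the remaining environments no safe rule changes discounted expected behavior.

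## 1 Introduction

The theory of choice under uncertainty regards one distribution of payoffs as safer than another if every risk averse individual prefers it (Rothschild and Stiglitz (1970)). An individual who learns from experience changes the distribution of her own payoffs. Can she learn in such a way that, whatever the environment, every risk averse individual approves of the change?

Oyarzun and Sarin (2005) study this requirement for one step of learning. Their *super risk averse* rules meet it in environments whose actions are completely ordered by second order stochastic dominance. They note (footnotes 8 and 9) that without this restriction, for two actions or for continuous rules, only rules that ignore risk survive. A learner, however, does not know whether her environment is completely ordered. We therefore drop the restriction and give her time instead. She may use her entire history, and her payoffs are weighted over time by a discount function. We call her rule *safe* if in every environment the resulting distribution of payoffs dominates the one she would get by not learning. We call it *inert* if her discounted expected behavior is always her initial behavior.

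Whether a safe rule must be inert depends only on how the distant future is discounted. Assume that payoffs are bounded, that there are more possible payoffs than actions, and that there are at least three actions. (Two suffice if only nondecreasing utility functions are consulted.) Let $B_n$ be the total weight on the periods after $n$. We show that a safe rule that is not inert exists if and only if

$$\sum_{n\ge1}\frac{\sqrt{\log(1/B_n)}}{n^{3/2}}<\infty. \tag{P}$$

No regularity of the weights is assumed. An exponential discounter fails (P), however close her discount factor is to one. A hyperbolic discounter with summable weights satisfies it. Weights of order $\exp(-t/\log^\gamma t)$ satisfy it exactly when $\gamma>2$.

We also determine where a safe rule can gain, and how much. Call an environment *blocked* if some nonconstant utility function in the class consulted is indifferent among all actions. No safe rule has any expected movement in such an environment. This is a real limitation: for example, all environments with equal means are blocked. Under (P) one safe rule gives a strict improvement in every other environment. Moreover, as a learner satisfying (P) becomes more patient, her gain in each unblocked environment can approach that of an individual who knows the environment and obeys the same dominance constraint.

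Several literatures are related. For a single utility function, Börgers, Morales and Sarin (2004) study rules that improve expected performance in every environment, and one period is enough. Oyarzun and Sarin (2013) characterize rules that are expected to move toward the safest actions and give conditions for long run convergence. Haupt and Narayanan (2024) study the risk attitudes of particular algorithms. Work on safe policy improvement, such as Petrik, Chow and Ghavamzadeh (2016) and, for several objectives, Cho et al. (2025), protects a baseline over a confidence set or with high probability. Our requirement is an exact inequality in expectation in all environments.

The closest mathematical work concerns simulating a coin with success probability $g(s)$ from a coin with unknown success probability $s$. Nacu and Peres (2005) show that exponential tails for the number of tosses correspond to analytic $g$. Their analyticity argument is the idea behind the exponential case of our impossibility result. Holtz, Nazarov and Peres (2011) and Taylor (2026) treat power tails. We need to know exactly where, between these rates, it becomes possible for a nonconstant $g$ to be constant on an interval. The answer is (P), which to our knowledge is new in that setting too (Corollary 2). It differs from Beurling's (1961) quasianalyticity test for unrestricted polynomial approximation, which involves $\sum n^{-2}\log(1/B_n)$.

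Section 2 sets out the model. Section 3 proves the limits on safe learning, and Section 4 constructs rules that attain them. Section 5 gives examples and Section 6 concludes. Two analytic lemmas are proved in the Appendix.

## 2 Framework

Let $A$ be a finite set of actions. The set $X$ of possible payoffs is either $[0,1]$ or a finite subset of $[0,1]$ that contains $0$ and $1$ and has $|X|>|A|$. An environment $F=(F_a)_{a\in A}$ assigns a distribution on $X$ to each action. It is fixed over time and unknown to the learner. For a bounded measurable $w$, let $F[w]\in\mathbb R^A$ have coordinates $\int w\,dF_a$. Let $\pi(F)$ be the vector of expected payoffs.

In period $t=0,1,\dots$ the learner draws an action $a_t$ from $\sigma^t\in\Delta(A)$ and observes only its payoff $x_t$, a fresh draw from $F_{a_t}$. Initial behavior $\sigma^0=\sigma$ is given and has full support. A *learning rule* specifies each later $\sigma^t$ as a measurable function of $(a_0,x_0,\dots,a_{t-1},x_{t-1})$.

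Period $t$ has weight $\beta_t\ge0$, where $\sum_t\beta_t=1$. Put $B_n=\sum_{t>n}\beta_t$. Condition (P) is understood to fail if some $B_n$ is zero. The *expected movement* of a rule is

$$f(F)=\sum_t\beta_t\,E_F[\sigma^t]-\sigma .$$

The discounted distribution of payoffs is $\sum_a(\sigma_a+f_a(F))F_a$. Evaluated at date $0$, the gain from learning to an individual with utility function $w$ is therefore $f(F)\cdot F[w]$.

We treat two classes $\mathcal W$ of utility functions together.

- In the *concave case*, $\mathcal W$ contains all concave functions on $X$, and $|A|\ge3$. This gives the dominance relation of Oyarzun and Sarin (2005), which requires equal means.
- In the *monotone case*, $\mathcal W$ contains all nondecreasing concave functions on $X$, and $|A|\ge2$.

Concave functions on $[0,1]$ may jump at an endpoint. Call $w\in\mathcal W$ *nontrivial* if it is not affine (concave case) or not constant (monotone case).

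**Definition 1** *A* movement *is a vector $d\in\mathbb R^A$ with $\sum_a d_a=0$. It is* harmless *in $F$ if $d\cdot F[w]\ge0$ for all $w\in\mathcal W$. It is* improving *in $F$ if, in addition, the inequality is strict for every nontrivial $w$.*

**Definition 2** *A learning rule is* safe *if $f(F)$ is harmless in $F$ for every $F$. It is* inert *if $f(F)=0$ for every $F$.*

In the concave case with $\beta_1=1$, safety is super risk aversion without the restriction to completely ordered environments.

**Definition 3** *An environment $F$ is* blocked *if, for some nonconstant $w\in\mathcal W$, all coordinates of $F[w]$ are equal.*

Unblocked environments exist. In the monotone case, let two of the actions pay $0$ and $1$ for sure. In the concave case, let a third pay an intermediate amount for sure.

## 3 Limits on Safe Learning

We first describe how the expected movement varies along a segment of environments.

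**Lemma 1** *Fix a rule, an action $a$ and environments $F,G$. Let $F^s=(1-s)F+sG$ and $g(s)=f_a(F^s)$. There are polynomials $g_n$ such that*

$$|g(s)-g_n(s)|\le B_n\quad(0\le s\le 1),\qquad |g_n(z)|\le(|z|+|1-z|)^n\quad(z\in\mathbb C).\tag{1}$$

*In particular, $g$ is continuous.*

**Proof.** Generate $F^s$ by tossing an independent coin in each period, drawing the payoff from $G$ with probability $s$ and from $F$ otherwise. Given the first $t$ tosses, the expectation of $\sigma^t_a-\sigma_a$ lies in $[-1,1]$ and does not depend on $s$. Hence

$$E_{F^s}[\sigma_a^t]-\sigma_a=\sum_{k=0}^t c_{tk}\binom tk s^k(1-s)^{t-k},\qquad |c_{tk}|\le1 .$$

Let $g_n$ be the $\beta$-weighted sum of these polynomials over $t\le n$. Both bounds follow, since $|z|+|1-z|\ge1$. ■

**Proposition 1** *For any weights, if a rule is safe and $F$ is blocked, then $f(F)=0$.*

**Proof.** Let $w$ be as in Definition 3, and choose payoffs with $w(x')<w(x'')$. Suppose $f(F)\ne0$. Let $G_a$ pay $x'$ if $f_a(F)>0$ and $x''$ otherwise, so that $f(F)\cdot G[w]<0$. Movements are orthogonal to $F[w]$, so safety gives

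$$0\le f(F^s)\cdot F^s[w]=s\,f(F^s)\cdot G[w].$$

Dividing by $s$ and letting $s\downarrow0$ gives a contradiction, by Lemma 1. ■

Without enough patience, the absence of movement spreads from the blocked environments to all others.

**Proposition 2** *If (P) fails, every safe learning rule is inert.*

We use two lemmas. The first is proved in the Appendix.

**Lemma 2** *Suppose (P) fails and $g:[0,1]\to\mathbb R$ admits polynomials satisfying (1). If $g$ vanishes on an interval of positive length, it vanishes on $[0,1]$.*

**Lemma 3** *There is an environment $F$ such that, for every $G$, the environment $F^s=(1-s)F+sG$ is blocked for all sufficiently small $s$.*

**Proof.** Choose distinct positive payoffs $x_a\in X$, one for each action. Let $w_0(x)=4x-x^2$ and $0<c<\min_a w_0(x_a)$. Let $F_a$ pay $x_a$ with probability $c/w_0(x_a)$ and $0$ otherwise. Then $F[w_0]=(c,\dots,c)$.

Let $\ell_a$ be a polynomial equal to $1$ at $x_a$ and equal to $0$ at $0$ and at each other $x_{a'}$. The matrix with columns $F[\ell_a]$ is diagonal and invertible. For small $s$, therefore, the system

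$$F^s\Big[w_0+\sum_a\gamma_a\ell_a\Big]=(c,\dots,c)$$

has a solution $\gamma(s)$, which tends to $0$ with $s$. On $[0,1]$ we have $w_0'\ge2$ and $w_0''=-2$. So for small $s$ the function in brackets is strictly increasing and concave. ■

**Proof of Proposition 2.** Take $F$ from Lemma 3, any $G$ and any $a$. By Proposition 1, $f_a(F^s)=0$ for all small $s$. By Lemmas 1 and 2 this also holds at $s=1$, so $f_a(G)=0$. ■

**Remark 1** *The assumption that payoffs outnumber actions cannot be dropped. Suppose $3\le k=|X|\le|A|$. Let the columns of the $k\times k$ matrix $P$ be the distributions of $k$ of the actions. Let $\nu\ne0$ be the difference between a distribution and a mean preserving spread of it. Then $d=\det(P)\operatorname{adj}(P)\nu$ satisfies $Pd=\det(P)^2\nu$, so it is a harmless movement among these actions. It is a polynomial of degree $2k-1$ in $P$, and so has a bounded unbiased estimate, which we may take to be a movement, from $2k-1$ plays of $\sigma$. Adding a small multiple of the estimate to $\sigma$ is safe and not inert when $\beta_{2k-1}=1$.*

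## 4 Safe Learning Rules

We now show that Propositions 1 and 2 describe the only obstacles.

**Proposition 3** *If (P) holds, there is a safe learning rule whose expected movement is improving in every unblocked environment.*

**Corollary 1** *A safe learning rule that is not inert exists if and only if (P) holds.*

To measure the size of the gain, fix $u\in\mathcal W$ and let

$$V_u(F)=\max\{d\cdot F[u]:\ d\text{ is harmless in }F,\ \sigma+d\in\Delta(A)\}.$$

This is the most that an individual who knows $F$ can gain without harming any $w\in\mathcal W$.

**Proposition 4** *Let $\beta$ satisfy (P). Let $\beta^1,\beta^2,\dots$ be weights whose tails satisfy $B^k_n\ge B_n$ and $\lim_k B_n^k=1$ for each $n$. For each $u\in\mathcal W$ there are rules, safe under $\beta^k$, whose expected movements satisfy $f^k(F)\cdot F[u]\to V_u(F)$ in every unblocked $F$.*

The idea is as follows. A learner who saw certain statistics of $F$ with a *bounded* error could move only when sure that the move is harmless. Sampling errors are not bounded in this way. Under (P), however, she can reproduce such behavior exactly in discounted expectation, by using later periods to offset the errors of earlier ones. Three lemmas identify the statistics, construct the bounded error, and schedule the corrections.

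For $0<z<1$ define

$$\kappa_z(x)=\min\Big\{\frac xz,\frac{1-x}{1-z}\Big\}\ \text{ (concave case)},\qquad \kappa_z(x)=\min\Big\{\frac xz,1\Big\}\ \text{ (monotone case)}.$$

Let $\kappa_0,\kappa_1$ be the pointwise limits. Then $\kappa_z(x)\in[0,1]$ is continuous in $z$ for each $x$. If $X=[0,1]$, put $Z=[0,1]$. If $X$ is finite, put $Z=X\setminus\{0,1\}$ in the concave case and $Z=X\setminus\{0\}$ in the monotone case.

By the standard integral representation of concave functions, $\mathcal W$ consists of the functions $\ell+\int_Z\kappa_z\,\nu(dz)$. Here $\nu$ is a finite nonnegative measure, and $\ell$ is affine (concave case) or constant (monotone case). Such a function is nontrivial exactly when $\nu\neq0$. Let $D(F)$ be the space of movements orthogonal to $\pi(F)$ in the concave case, and of all movements in the monotone case. Then

$$d\text{ is improving in }F\iff d\in D(F)\text{ and }d\cdot F[\kappa_z]>0\text{ for all }z\in Z.\tag{2}$$

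By bounded convergence, $F[\kappa_z]$ is continuous on the compact set $Z$.

Scale $u$ so that $|u|\le1$. For $m\ge2$, let the list $\Phi_m$ consist of the identity, $u$, and the functions $\inf_{z\in I}\kappa_z$ and $\sup_{z\in I}\kappa_z$ for each nonempty $I=Z\cap[\frac{i-1}m,\frac im]$, $1\le i\le m$. Define

$$p_m(F)=(F[\phi])_{\phi\in\Phi_m},\qquad K_m=[-M,M]^{A\times\Phi_m},\qquad M=m/\min_a\sigma_a .$$

Distances in cubes are measured in the maximum norm.

A *plan* is an affine map $v$ from $\mathbb R^A$ to movements. In the concave case we also require $v(\pi)\cdot\pi=0$ for all $\pi$. For $y\in K_m$, we write $v(y)$ for $v$ evaluated at the coordinates of $y$ that correspond to the identity. A plan is *acceptable* for $Q\subset K_m$ if $\sigma+v(y)\in\Delta(A)$ for all $y\in Q$, and $v(\pi(G))$ is improving in every $G$ with $p_m(G)\in Q$. Its *guarantee* is the infimum of $v(\pi(G))\cdot G[u]$ over these $G$.

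**Lemma 4** *Let $F$ be unblocked and $\varepsilon>0$. For all large $m$, every $Q\subset K_m$ that contains $p_m(F)$ and has diameter at most $1/m$ has an acceptable plan with guarantee at least $V_u(F)-\varepsilon$.*

**Proof.** Suppose first that no movement is improving in $F$. By (2), the subspace $\{z\mapsto d\cdot F[\kappa_z]:d\in D(F)\}$ of $C(Z)$ misses the open cone of strictly positive functions. The separation and Riesz theorems give a nonzero nonnegative measure $\nu$ that annihilates this subspace. Then $w=\int\kappa_z\,\nu(dz)$ is nontrivial and $F[w]$ is orthogonal to $D(F)$. Hence $F[w]=F[\ell]$ for some affine $\ell$ (concave case) or constant $\ell$ (monotone case). The function $w-\ell$ shows that $F$ is blocked, a contradiction.

So an improving movement exists. Mixing a small multiple of it with a maximizer in the definition of $V_u(F)$, we get an improving $d$ such that $\sigma+d$ is a probability vector with full support and $d\cdot F[u]>V_u(F)-\varepsilon$.

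In the monotone case let $v\equiv d$. In the concave case the means are not all equal, because $F$ is unblocked. Choose a movement $d'$ with $d'\cdot\pi(F)=1$ and let

$$v(\pi)=(d'\cdot\pi)\,d-(d\cdot\pi)\,d'.$$

In both cases $v$ is a plan and $v(\pi(F))=d$.

Suppose $p_m(G)$ is within $1/m$ of $p_m(F)$. Bounding $\kappa_z$ by the infimum and supremum in $\Phi_m$ shows that, for all $z\in Z$ and all $a$,

$$\big|G[\kappa_z]_a-F[\kappa_z]_a\big|\le\frac1m+\int\sup_{|z'-z''|\le1/m}|\kappa_{z'}-\kappa_{z''}|\,dF_a .$$

The right side tends to zero by bounded convergence. Also $\pi(G)$ and $G[u]$ are within $1/m$ of $\pi(F)$ and $F[u]$. The strict inequalities $\min_z d\cdot F[\kappa_z]>0$, $\min_a(\sigma_a+d_a)>0$ and $d\cdot F[u]>V_u(F)-\varepsilon$ therefore persist throughout $Q$ when $m$ is large. Since $v(\pi(G))\in D(G)$, the claim follows from (2). ■

On a cube $K$, a *kernel of order $k$* is a function on $K^k$ that is affine in each of its $k$ arguments. Write $\|q\|$ for its supremum norm and $q(y)$ for its diagonal $q(y,\dots,y)$. The next lemma is proved in the Appendix.

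**Lemma 5** *Suppose (P) holds. For each cube $K=[-M,M]^N$ and each $\varepsilon>0$, there are finitely many functions $\chi_l\ge0$ on $K$ that sum to one, such that each set $\{\chi_l>0\}$ has diameter at most $\varepsilon$ and*

$$\chi_l(y)=\sum_{k\ge0}q^l_k(y),\qquad\sum_k\|q_k^l\|/B_{k+1}<\infty,$$

*where $q_k^l$ is a real kernel of order $k$.*

The last lemma turns such series into learning rules. It uses inverse probability weighting (Horvitz and Thompson (1952)) and U-statistics (Hoeffding (1948)).

**Lemma 6** *Suppose all $B_n>0$. Let $g=\sum_{k\ge1}q_k$ on $K_m$, where $q_k$ is a kernel of order $k$ whose values are movements. Suppose $\sum_k\|q_k\|/B_k<\infty$ and $\sigma+g(y)\in\Delta(A)$ for all $y\in K_m$. Put $c_m=\frac{m-1}{m+4}$. There is an integer $n_0$ such that:*

1. *Under $\beta$, some rule has $f(F)=B_{n_0}c_m\,g(p_m(F))$ for all $F$.*
2. *Under any $\beta'$ with $B'_n\ge B_n$ for all $n$ and $B'_{n_0}\ge\frac{m+3}{m+4}$, some rule has $f(F)=c_m\,g(p_m(F))$ for all $F$.*

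**Proof.** Let $\eta=1/m$, and measure movements by the norm $\max_a|d_a|/\sigma_a$. Call a kernel $H$ *feasible* if $\sigma+H$ always lies in $\Delta(A)$. Each nonzero $q_k$ gives a feasible kernel $q_k/\|q_k\|$.

Choose $k_0\ge1$ with $\sum_{k>k_0}\|q_k\|/B_k\le\eta$. For $n_0\ge k_0$, define a kernel $H(y_1,\dots,y_{n_0})$ by averaging $q_k(y_{i_1},\dots,y_{i_k})$ over all tuples of distinct indices and summing over $k\le k_0$. Its diagonal is $\sum_{k\le k_0}q_k(y)$.

Averaging over all tuples instead would give $q_k(\bar y)$, where $\bar y$ is the mean of the $y_i$. The two averages differ by at most $k^2\|q_k\|/n_0$, since the fraction of tuples with a repetition is at most $k^2/(2n_0)$. So for large $n_0$, $H$ is everywhere within $2\eta$ of $g(\bar y)$. As $g_a\ge-\sigma_a$, the kernel $H/(1+2\eta)$ is feasible.

We can thus write

$$\frac{g(y)}{1+4\eta}=\sum_i\gamma_iH_i(y)$$

with feasible kernels $H_i$ of orders $k_i\ge1$. They are $H/(1+2\eta)$, with weight $\frac{1+2\eta}{1+4\eta}$, and $q_k/\|q_k\|$ for $k>k_0$, with weight $\frac{\|q_k\|}{1+4\eta}$. Let $\Gamma_n=\sum_{i:k_i>n}\gamma_i$. Then $\Gamma_n\le\frac{1+3\eta}{1+4\eta}=\frac{m+3}{m+4}$ for all $n$, and $\Gamma_n\le B_n$ for $n\ge n_0$.

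In case 2 it follows that $\Gamma_n\le B_n'$ for all $n$. In case 1 the same holds with $\beta'=\beta$, after multiplying every $\gamma_i$ by $B_{n_0}$. Give the remaining weight to the zero kernel, of order $0$. The order of a kernel drawn from $\gamma$ is now stochastically smaller than a date drawn from $\beta'$. Hence there is a joint distribution $(\omega_{it})$ with marginals $\gamma$ and $\beta'$ such that $\omega_{it}=0$ unless $k_i\le t$.

Define recursively

$$\sigma^t=\sigma+(1-\eta)\sum_i\frac{\omega_{it}}{\beta'_t}H_i(Y_0,\dots,Y_{k_i-1}),\qquad Y_t=\Big(\frac{\mathbf 1\{a_t=a\}\,\phi(x_t)}{\sigma^t_a}\Big)_{a\in A,\ \phi\in\Phi_m},$$

with $\sigma^t=\sigma$ if $\beta_t'=0$. Then $\sigma^0=\sigma$. By induction and feasibility, $\sigma^t\in\Delta(A)$, $\sigma^t\ge\eta\sigma$ and $Y_t\in K_m$, so this is a learning rule.

Given the past, $Y_t$ has expectation $p_m(F)$. Since $H_i$ is affine in each argument, successive conditioning gives $E_F[H_i(Y_0,\dots,Y_{k_i-1})]=H_i(p_m(F))$. Thus $f(F)=(1-\eta)\sum_i\gamma_iH_i(p_m(F))$. Since $(1-\eta)/(1+4\eta)=c_m$, this is the claimed movement in each case. ■

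**Proof of Propositions 3 and 4.** For Proposition 3 take $u=0$. For each $m\ge2$, apply Lemma 5 to $K_m$ with $\varepsilon=1/m$, and let $Q_l=\{\chi_l>0\}$. If $Q_l$ contains some $p_m(G)$ and has an acceptable plan, choose an acceptable plan $v_l$ whose guarantee is within $1/m$ of the supremum. (Guarantees are at most $2$.) Otherwise let $v_l=0$. Put

$$g_m(y)=\sum_l\chi_l(y)\,v_l(y).$$

Then $\sigma+g_m\in\Delta(A)$ on $K_m$. The kernels $\sum_lq_k^l(y_1,\dots,y_k)\,v_l(y_{k+1})$ have order $k+1$ and show that $g_m$ satisfies the hypotheses of Lemma 6.

For every $F$, the movement $g_m(p_m(F))$ is a convex combination of harmless movements, and so is harmless. If $F$ is unblocked, Lemma 4 shows that it is improving for all large $m$, and that

$$g_m(p_m(F))\cdot F[u]\to V_u(F).\tag{3}$$

For Proposition 3, let $L^m$ be the rule from part 1 of Lemma 6. Follow $L^m$ with probability $2^{1-m}$, $m\ge2$. As in Kuhn (1953), this initial lottery can be replaced by a single learning rule. After each history, average the prescriptions of the $L^m$ with weights proportional to $2^{1-m}$ times the product of the probabilities that $L^m$ gave to the past actions. In every environment this rule has the same distribution of histories as the lottery. Its expected movement is therefore a sum of positive multiples of all the $g_m(p_m(F))$. This is always harmless, and it is improving if $F$ is unblocked.

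For Proposition 4, part 2 of Lemma 6 applies to each fixed $g_m$ under $\beta^k$ for all large $k$. Let $m(k)\to\infty$ slowly enough that it applies to $g_{m(k)}$, keeping behavior at $\sigma$ for finitely many initial $k$ if necessary. The resulting rules are safe. The claim follows from (3) and $c_m\to1$. ■

**Remark 2** *Compensation across periods is unavoidable. Apply Proposition 2 with all weight on one period $t$. If a rule ever changes expected behavior in period $t$, then in some environment the payoff distribution of that period is worse than the initial one for some $w\in\mathcal W$.*

## 5 Examples

Exponential discounting and the quasi-hyperbolic discounting of Laibson (1997) have $\log(1/B_n)$ of order $n$. The series in (P) is then comparable to the harmonic series, and every safe rule is inert.

The hyperbolic weights $\beta_t^k\propto(1+t/k)^{-\gamma}$ of Loewenstein and Prelec (1992), with $\gamma>1$, have $\log(1/B^k_n)=O(\log n)$ and satisfy (P). For $k=1,2,\dots$ they also satisfy the hypotheses of Proposition 4 with $\beta=\beta^1$, because $\beta_t^k/\beta_t^1$ is nondecreasing in $t$ and each $\beta^k_t$ tends to zero.

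For $\beta_t\propto\exp(-t/\log^\gamma(t+2))$ with $\gamma>0$, the quantity $\log(1/B_n)$ is of order $n/\log^\gamma n$. So (P) holds if and only if $\gamma>2$. Discounting more slowly than every exponential is thus not enough.

**Example 1** *Consider the concave case with $X=\{0,\frac13,\frac23,1\}$, three actions, uniform $\sigma$, and*

$$F_1=(.5,.2,.2,.1),\qquad F_2=(.1,.2,.2,.5),\qquad F_3=(.1,.4,.4,.1).$$

*The means are $.3$, $.7$ and $.5$, so no two actions are ranked. Every concave function that is not affine strictly prefers $F_3$ to $(F_1+F_2)/2$. Hence $F$ is unblocked, and its harmless movements are the nonnegative multiples of $(-1,-1,2)$. Under exponential discounting, every safe rule gives action 3 a discounted expected frequency of exactly $1/3$. Under the hyperbolic weights $\beta^k$, Proposition 4 with a strictly concave $u$ gives safe rules for which this frequency tends to $1$.*

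Consulting all of $\mathcal W$ blocks many environments. The identity blocks those with equal means. If $X=[0,1]$, the function $\mathbf 1\{x>0\}$ blocks those in which no action has an atom at $0$. The role of (P) does not depend on these extreme utility functions.

**Example 2** *Let there be two actions. Let $\mathcal W$ consist of the constants plus the nonnegative mixtures of*

$$\kappa_z(x)=\frac{1-e^{-(1+z)x}}{1-e^{-(1+z)}},\qquad z\in Z=[0,1],$$

*which have constant absolute risk aversion between $1$ and $2$. Now every environment in which one action is a nontrivial mean preserving spread of the other is unblocked. All four propositions hold with the proofs of the monotone case, and only Lemma 3 needs a new argument. Let one action pay a fixed $x\in X\cap(0,1)$. Let the other pay $1$ with a probability strictly between $\kappa_0(x)$ and $\kappa_1(x)$, and $0$ otherwise. Then $\kappa_0$ and $\kappa_1$ rank the actions in opposite ways in $F^s$ for all small $s$, so a mixture of the two is indifferent.*

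The same lemmas answer the question about coins raised in the Introduction.

**Corollary 2** *Consider randomized procedures that toss a coin of unknown bias $s$ a random number $T$ of times and then output $0$ or $1$. Require $P_s(T>n)\le B_n$ for all $n\ge0$ and $s\in[0,1]$. Condition (P) holds if and only if, for some such procedure, the probability of output $1$ is a nonconstant function of $s$ that is constant on an interval of positive length.*

**Proof.** Suppose that probability equals $c$ on an interval. The polynomials $E_s[(\text{output}-c)\mathbf 1\{T\le n\}]$ satisfy (1) for $g(s)=E_s[\text{output}]-c$, as in Lemma 1. If (P) fails, Lemma 2 gives $g\equiv0$.

If (P) holds, apply Lemma 5 with $K=[-1,1]$ and $\varepsilon=1/4$, and take a member $\chi=\sum q_k$ with $\chi(1/2)>0$. Let $1/c=\sum_k\|q_k\|/B_{k+1}$. With probability $c\|q_k\|$, toss $k$ times and output $1$ with probability $(1+q_k/\|q_k\|)/2$, evaluated at the tosses. With the remaining probability, output a fair bit. The tail bound holds, and the output has mean $(1+c\chi(s))/2$. ■

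## 6 Conclusion

When possible payoffs outnumber actions, the restriction to ordered environments in the definition of super risk aversion cannot usefully be removed by giving the learner a longer finite horizon or a larger exponential discount factor. It can be removed exactly when her weights satisfy (P). The environments in which she then gains are exactly the unblocked ones.

Our rules are evaluated at the initial date, and a hyperbolic discounter might later wish to abandon them. The results also concern exact dominance. We have not determined how small the worst harm can be made, for a given gain, when (P) fails.

## APPENDIX

We first put (P) in a convenient form.

**Lemma 7** *Fix $b>1$ and let $n_j=\min\{n\ge1:B_n\le e^{-b^j}\}$ for $j\ge1$. Then (P) holds if and only if $\sum_j\sqrt{b^j/n_j}<\infty$. If (P) holds, then $\log(1/B_n)=o(n)$.*

**Proof.** If some $B_n=0$, the $n_j$ are bounded and both conditions fail. Otherwise let $\psi_n=\log(1/B_n)$, which is nondecreasing and tends to infinity. We have $2n^{-1/2}\le\sum_{k\ge n}k^{-3/2}\le3n^{-1/2}$. So, up to constant factors, $\sum_j\sqrt{b^j/n_j}$ equals

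$$\sum_jb^{j/2}\sum_{n\ge n_j}n^{-3/2}=\sum_nn^{-3/2}\sum_{j:\,b^j\le\psi_n}b^{j/2}.$$

Once $\psi_n\ge b$, the last inner sum lies between two positive constant multiples of $\sqrt{\psi_n}$. This proves the equivalence. Under (P), $2\sqrt{\psi_n/n}\le\sum_{k\ge n}k^{-3/2}\sqrt{\psi_k}\to0$. ■

The proof of Lemma 2 propagates smallness in short steps, in the spirit of Bang's approach to quasianalytic functions (see Nazarov, Sodin and Volberg (2004)). We use the two-constants theorem (Ransford (1995), Section 4.3), applied to the disc $|z|<2$ slit along $[-1,-\frac12]$, in the following form. There is an absolute constant $\theta\in(0,1)$ such that, if a polynomial $h$ satisfies $|h|\le C$ on $|z|\le2$ and $|h|\le\varepsilon$ on $[-1,-\frac12]$, where $0<\varepsilon\le1\le C$, then $|h|\le\varepsilon^\theta C$ on $[0,1]$.

**Proof of Lemma 2.** Let $g$ vanish on $[s_0,s_1]$, where $0<s_0<s_1<1$. By symmetry it suffices to show that it vanishes on $[s_0,1]$. Fix $\alpha$ with $0<2\alpha<\min\{s_1-s_0,1-s_1\}$.

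If $z=s+\mathrm iy$ and $\alpha\le s\le1-\alpha$, then $|z|\le s+y^2/(2\alpha)$ and $|1-z|\le1-s+y^2/(2\alpha)$. Hence

$$|g_n(z)|\le\exp(ny^2/\alpha).\tag{4}$$

Take $b=4/\theta$ in Lemma 7 and put

$$r_j=\min\Big\{\frac\alpha2,\ \sqrt{\frac{\alpha\theta b^j}{8n_j}}\Big\}.$$

Since (P) fails, $\sum_jr_j=\infty$. We claim that for $j\ge2$ and $s\in[s_1,1-2\alpha]$,

$$|g|\le e^{-b^j}\text{ on }[s_0,s]\quad\Longrightarrow\quad|g|\le e^{-b^{j-1}}\text{ on }[s_0,s+r_j].\tag{5}$$

Let $h(z)=g_{n_j}(s+r_jz)$. By (4), $|h|\le e^{\theta b^j/2}$ on $|z|\le2$. By (1) and the premise of (5), $|h|\le2e^{-b^j}$ on $[-1,-\frac12]$. The two-constants theorem gives $|h|\le2e^{-\theta b^j/2}=2e^{-2b^{j-1}}$ on $[0,1]$. Using (1) again, $|g|\le3e^{-2b^{j-1}}\le e^{-b^{j-1}}$ on $[s,s+r_j]$. This proves (5).

Given $i\ge1$, choose $J$ with $\sum_{j=i+1}^Jr_j>1$. Start at $s=s_1$ and apply (5) with $j=J,J-1,\dots$ until the right endpoint passes $1-2\alpha$. Only indices $j\ge i+1$ are needed, so $|g|\le e^{-b^i}$ on $[s_0,1-2\alpha]$. Let $i\to\infty$ and then $\alpha\to0$. Finally $g(1)=0$, because (1) makes $g$ continuous. ■

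The proof of Lemma 5 combines the Poisson estimator of an exponential (see Beskos et al. (2006)) with the classical construction of compactly supported functions by infinite convolution (Hörmander (1983), Section 1.3).

**Proof of Lemma 5.** Take $b=2$ in Lemma 7 and put $R_j=\sqrt{2^jn_j}/(2M)$. The $R_j$ increase to infinity, and $\sum_j2^j/R_j<\infty$. Choose $J$ such that

$$16eN\sum_{j\ge J}2^j/R_j\le\varepsilon/4 .$$

For $\xi\in\mathbb R^N$, write $|\xi|$ for the sum of the absolute values of its coordinates. Let $j(\xi)$ be the least $j\ge J$ with $|\xi|\le R_j$.

*Step 1: expanding exponentials.* Fix $\xi$, and let $j=j(\xi)$, $\lambda=n_j/8$ and $\mu=\lambda+2^j$. The complex kernels

$$q_k^\xi(y_1,\dots,y_k)=\frac{e^{-\lambda}}{k!}\prod_{r=1}^k(\lambda+\mathrm i\,\xi\cdot y_r)$$

satisfy $\sum_kq_k^\xi(y)=e^{\mathrm i\xi\cdot y}$. On $K$, each factor has modulus at most $\lambda+M^2|\xi|^2/(2\lambda)\le\mu$. Thus $\|q_k^\xi\|\le e^{-\lambda}\mu^k/k!$.

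If $k+1<n_j$, then $1/B_{k+1}\le e^{2^j}$. If $k+1\ge n_j$, the last part of Lemma 7 gives $1/B_{k+1}\le Ce^k\le Ce^{2k+1-n_j}$, where $C$ depends only on $\beta$. Since $e^2<8$ and $8\mu=n_j+8\cdot2^j$,

$$\sum_k\frac{\|q_k^\xi\|}{B_{k+1}}\le e^{2^j+\mu-\lambda}+Ce^{1-n_j+e^2\mu}\le(1+Ce)\,e^{8\cdot2^{j}}.\tag{6}$$

*Step 2: a bounded error.* For each $j\ge J$, take $16\cdot2^j$ random vectors uniformly distributed on $[-eN/R_j,\,eN/R_j]^N$, all independent. Let $\zeta$ be the sum of all these vectors. By the choice of $J$, its coordinates are at most $\varepsilon/4$ in absolute value.

If $|\xi|>R_j$, some coordinate of $\xi$ exceeds $R_j/N$ in absolute value. Since $|\sin x/x|\le1/|x|$, the characteristic function of each vector in group $j$ then has modulus at most $1/e$ at $\xi$. If $j(\xi)>J$, applying this to group $j(\xi)-1$ gives

$$|Ee^{\mathrm i\xi\cdot\zeta}|\le e^{-8\cdot2^{j(\xi)}}.$$

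Together with (6), which also covers the case $j(\xi)=J$, this shows that

$$\sup_\xi\ |Ee^{\mathrm i\xi\cdot\zeta}|\sum_k\frac{\|q_k^\xi\|}{B_{k+1}}<\infty.\tag{7}$$

*Step 3: the partition.* Choose finitely many smooth functions $h_l\ge0$, with compact supports of diameter at most $\varepsilon/2$, that sum to one on the $\varepsilon$-neighborhood of $K$. Let $\chi_l(y)=E\,h_l(y+\zeta)$. These functions are nonnegative and sum to one on $K$, and each set $\{\chi_l>0\}$ has diameter at most $\varepsilon$.

By Fourier inversion, $h_l(y)=\int\hat h_l(\xi)e^{\mathrm i\xi\cdot y}\,d\xi$ with $\hat h_l$ integrable. Define

$$q_k^l=\operatorname{Re}\int\hat h_l(\xi)\,E[e^{\mathrm i\xi\cdot\zeta}]\,q_k^\xi\,d\xi .$$

This is a real kernel of order $k$. By (7), $\sum_k\|q^l_k\|/B_{k+1}<\infty$. The same bound justifies exchanging sum and integral, which gives $\sum_kq_k^l(y)=\chi_l(y)$. ■
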